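\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\Dec}{\textsc{Dec}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{A Sampling Algorithm for Sequence Reconstruction of Codes with a Half-Distance Decoder}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Levenshtein's \emph{sequence reconstruction problem}, a codeword of length $n$ has to be recovered from distinct reads, each containing at most $t$ substitutions. For a code of minimum distance $d$, any $N+1$ reads suffice, where $N$ is the largest intersection of two radius-$t$ balls whose centers are at least $d$ apart. This number can be exponential in $n$, and a decoder is traditionally called optimal if it runs in time $\cO(nN)$.

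We show that nearly all the reads can be ignored. Fix the alphabet size $q$ and $\eps>0$, let $t\le(1-1/q-\eps)n$, and let $d$ exceed a constant. Take \emph{any} code with an errors-and-erasures decoder for distance $d$. Given any $(1+\delta)N$ reads, our algorithm samples $\cO(\log n+1/\delta)$ of them in expectation, calls the decoder $\cO(\log n)$ times, and finds the codeword with high probability. Given $N+1$ reads, a deterministic version uses $\cO(nN)$ time and $\cO(d)$ calls. For arbitrary $q$ and $d$, the expected time and number of calls are polynomial in $n$, $q$ and $1/\delta$. For binary codes with $d\ge2\sqrt n$ and $t-d/2=\Omega(n)$, we prove that every efficient black-box algorithm needs $\Omega(\log n)$ reads.
\end{abstract}

\section{Introduction}

Levenshtein's \emph{sequence reconstruction} problem \cite{L01} asks how much is gained by receiving a codeword many times. The noisy copies, called \emph{reads}, are chosen by an adversary, who must keep them distinct. The model has attracted renewed attention through DNA storage, where each strand is sequenced repeatedly. It raises two questions: how many reads determine the codeword, and how fast can the codeword be found? For substitution errors Levenshtein answered the first. This paper concerns the second.

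Let $\Sigma=\{0,\dots,q-1\}$. We write $d_H$ for Hamming distance, $\wt$ for Hamming weight, and $B_t(x)$ for the ball of radius $t$ around $x\in\Sigma^n$. Let $\cC\subseteq\Sigma^n$ have minimum distance at least $d$. The receiver holds a set of reads $Y\subseteq B_t(c)$, for an unknown $c\in\cC$. Put
\[
N\triangleq\max_{d_H(x,x')\ge d}|B_t(x)\cap B_t(x')| .
\]
If $|Y|>N$, then $Y$ determines $c$.

\begin{lemma}[\cite{L01}]\label{lem:lev}
The maximum is attained at distance $d$, and
\begin{multline*}
N=\sum_{i\ge0}\binom{n-d}{i}(q-1)^i\\
\times\sum_{a,b\ge d-t+i}\binom da\binom{d-a}{b}(q-2)^{d-a-b}.
\end{multline*}
\end{lemma}

The input has about $nN$ symbols, so running time $\cO(nN)$ has served as the definition of an optimal decoder \cite{AY21,SCKY24}. But $N$ is exponential in $n$ when $d$ and $t-d/2$ are linear in $n$. We therefore ask whether reconstruction is possible in time polynomial in $n$, and whether this requires anything of the code beyond ordinary decoding.

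\subsection{Existing Reconstruction Decoders}

\subsubsection{Majority with a threshold}
Plain majority voting suffices when $d=1$ \cite{L01}. Decoders for general codes were given by Yaakobi and Bruck \cite{YB19}, Abu-Sini and Yaakobi \cite{AY21}, and Junnila, Laihonen and Lehtil\"a \cite{JLL25}. The last two mark the doubtful positions and try all ways of filling them. As stated in \cite{SCKY24}, the resulting complexity is $\cO(q^{\min\{n,t(e+2)\}}nN)$ with $e=\lfloor (d-1)/2\rfloor$. This is $\cO(nN)$ for constant $q$ and $t$.

\subsubsection{Soft decoding of Reed--Solomon codes}
Singhvi, Con, Kiah and Yaakobi \cite{SCKY24} turn the reads into soft information for the Koetter--Vardy algorithm \cite{KV03}. For a Reed--Solomon (RS) code of dimension $k$ they use $\cO(nN+n^3\eps^{-6})$ field operations, provided that
\[
\frac tn\le1-\sqrt{\frac kn\Big(1-\frac{t-e}{2n}+\eps\Big)} .
\]
Their decoder scans all of $Y$, but builds its soft information from just two reads. That observation is the starting point of the present work.

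\subsubsection{List decoding of one read}
If $\cC$ can be list decoded efficiently at radius $t$, one can decode a single read and test the list against the others. For RS codes over prime fields, this now reaches radii close to $d$ \cite{BCPZZ26}. The approach depends on the code, and it fails at radii where the lists are exponentially long.

\subsubsection{Other conditions on the reads}
Wang, Yaakobi and Zhang \cite{WYZ26} reconstruct from few binary reads whose pairwise distances have a large enough sum. Random noise is treated in \cite{JLL22} for majority voting and in \cite{SKY26} for RS codes. In the present paper $Y$ is arbitrary, and only its size is known.

\subsection{Our Decoder}

We use the code only through the following black box.

\begin{definition}
The \emph{cost} of $w\in(\Sigma\cup\{?\})^n$ with respect to $c$ is the number of erasures in $w$ plus twice the number of errors. A \emph{half-distance decoder} $\Dec$ returns a codeword or reports failure, and it returns $c\in\cC$ whenever its input has cost less than $d$ with respect to $c$. Its running time is denoted by $T\ge n$.
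\end{definition}

For binary codes, a decoder for $e$ errors gives such a decoder in two calls: fill the erasures once with zeros and once with ones. Operations on symbols and on indices have unit cost, and a uniformly random read can be drawn in time $\cO(n)$. One read suffices if $t<d/2$, so we assume that
\begin{equation}\label{eq:range}
1\le d<n,\qquad d/2\le t\le(1-1/q-\eps)n ,
\end{equation}
for a fixed $\eps>0$.

\begin{theorem}\label{thm:main}
Fix $q\ge2$ and $\eps>0$. There is a constant $K$ such that the following holds whenever $d\ge K$ and \eqref{eq:range} is satisfied. Let $\cC\subseteq\Sigma^n$ have minimum distance at least $d$ and a half-distance decoder, let $c\in\cC$, and let $Y\subseteq B_t(c)$.
\begin{enumerate}
\item[(i)] If $|Y|\ge N$, a randomized algorithm outputs at most two codewords, one of which is $c$ with probability at least $1-n^{-9}$. In expectation it inspects $\cO(\log n)$ reads and takes time $\cO(T\log n)$.
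\item[(ii)] If $|Y|\ge(1+\delta)N$ with $0<\delta\le1$, it outputs $c$ alone with the same probability. In expectation it inspects $\cO(\log n+1/\delta)$ reads and takes time $\cO(T\log n+n/\delta)$.
\item[(iii)] If $|Y|>N$, a deterministic algorithm outputs $c$ in time $\cO(nN+dT)$.
\end{enumerate}
\end{theorem}

For example, take a binary code that corrects a constant fraction of errors in linear time \cite{SS96}, and define $N$ by the distance that this decoder guarantees. At any radius $t\le(1/2-\eps)n$, the code is reconstructed from $2N$ adversarial reads in expected time $\cO(n\log n)$, although $N$ is exponentially large. The next theorem removes the restrictions on $q$ and $d$.

\begin{theorem}\label{thm:general}
For every $\eps>0$ there is a constant $K$ such that the following holds for all $q\ge2$, all $n\ge K$, and all $d,t$ satisfying \eqref{eq:range}. Let $\cC,c,Y$ be as above.
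\begin{enumerate}
\item[(i)] If $|Y|\ge N$, a randomized algorithm outputs in time $(nq)^KT$ a list that contains $c$ with probability at least $1-n^{-9}$.
\item[(ii)] If $|Y|\ge(1+\delta)N$ with $0<\delta\le 1$, it outputs $c$ alone with the same probability, in expected time $(nq)^K(T+1/\delta)$. If also $d\ge K\sqrt q\ln q$, the expected time is $(nq)^KT+\cO(n/\delta)$.
\end{enumerate}
\end{theorem}

The logarithm in Theorem~\ref{thm:main} cannot be removed.

\begin{theorem}\label{thm:lower}
Let $q=2$ and fix $\eps>0$. There is $\xi>0$ such that the following holds for large $n$, whenever $d\ge2\sqrt n$ and $d/2+\eps n\le t\le(1/2-\eps)n$. There is a set $E\subseteq B_t(0)$ with $|E|\ge2N$ such that, if $Y=c+E$ is stored in random order, an algorithm that inspects at most $\xi\ln n$ reads finds $c$ with probability $\exp(-\Omega(n^{3/4}))$ in each of these settings.
\begin{enumerate}
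\item[(i)] The word $c$ is uniform in a known code of redundancy at most $n^{2/3}$, and computation is unlimited.
\item[(ii)] The code is $\{c\}$ with $c$ uniform in $\Sigma^n$, and it is accessible only through at most $2^{n^{2/3}}$ calls to a decoder that fails on all inputs of cost at least $d$.
\end{enumerate}
\end{theorem}

Setting (i) includes BCH codes of distance about $2\sqrt n$. Setting (ii) covers black-box algorithms, also when $d$ is linear in $n$.

\begin{remark}
The term $1/\delta$ is necessary as well. Take two codewords at distance $d$. Let $Y$ consist of their $N$ common reads and $\delta N$ further reads of one of them, in random order. Then $k$ inspected reads are all common with probability at least $1-k\delta$. Similarly, a deterministic algorithm can be forced to inspect $N+1$ reads.
\end{remark}

\begin{remark}
Consider RS codes with $q=\cO(n)$ and rate bounded away from $1$. Theorem~\ref{thm:general} gives expected time $\mathrm{poly}(n)+\cO(n/\delta)$ at every radius $t\le(1-\eps)n$, including radii above $d$. Since $\delta\ge1/N$, the second term is always $\cO(nN)$. Our bounds are polynomial in $q$ rather than in $\log q$, so they do not replace \cite{SCKY24} over very large fields. Our constants grow exponentially in a power of $1/\eps$, and radii within $o(n)$ of $(1-1/q)n$ or above it are not covered.
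\end{remark}

\subsection{Soft Decoding \`a la Forney and Chase}

Forney's generalized minimum distance (GMD) decoder \cite{F66} erases the positions whose reliability is below a threshold, and tries every threshold. Chase's decoder \cite{C72} tries all values on the least reliable positions. We use both, with vote margins as reliabilities. The combination is known \cite{TLFL01}, and the averaging over thresholds in Section~\ref{sec:dec} is Forney's argument, in the spirit of its refinement in \cite{TP91}.

What is new is that Levenshtein's number of reads forces this decoder to succeed, even on a logarithmic sample. Section~\ref{sec:count} bounds the number of reads that favor a competing word by a \emph{constant} multiple of $N$. It also shows that distant competitors are favored by nearly disjoint sets of reads. Section~\ref{sec:sample} uses this to control exponentially many competitors with $\cO(\log n)$ samples. Exponential tilting and Bhattacharyya coefficients are standard tools, and the decay of ball intersections has been studied in \cite{KLT23}. We need estimates without the usual polynomial losses, and we prove them below.

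\section{Decoding from Vote Margins}\label{sec:dec}

Throughout, $D\triangleq2\lceil d/2\rceil$. By \eqref{eq:range}, $2\le D\le\min\{n,2t\}$. In the analysis we rename the symbols in each position so that $c=0$.

Given $m$ reads, let $f_j(a)$ be the fraction of them with symbol $a$ in position $j$. Let $\hat y_j$ be a most frequent symbol. The \emph{margin} $\mu_j\ge0$ is the difference between the largest and the second largest of the $q$ numbers $f_j(a)$.

\begin{algorithm}
\caption{Candidate constructor}\label{alg:cand}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$m$ reads and an integer $s<n$}
\Output{A list $\cL$ of codewords}
Compute $\hat y$ and sort the positions by increasing margin. Call the first $s+1$ positions \emph{guessed}\;
For each $\tau\in\{0,\frac1m,\dots,1\}$, erase from $\hat y$ the unguessed positions with $\mu_j\le\tau$. Keep the distinct words that have fewer than $d$ erasures\;
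Run $\Dec$ on each kept word, with each of the $q^{s+1}$ assignments to the guessed positions\;
Return the distinct codewords obtained\;
\end{algorithm}

The erased sets are nested, so Algorithm~\ref{alg:cand} makes at most $q^{s+1}\min\{m+1,d\}$ calls. Its success depends on the numbers
\[
r_j\triangleq f_j(0)-\max_{a\ne0}f_j(a).
\]

\begin{proposition}\label{prop:dec}
Suppose that, for some $\theta\ge0$ and all $J\subseteq[n]$,
\begin{align}
\textstyle\sum_{j\in J}r_j&>\theta s&&\text{if }|J|=D+s,\label{eq:M1}\\
\textstyle\sum_{j\in J}r_j&>-\theta D/2&&\text{if }|J|=D/2.\label{eq:M2}
\end{align}
Then the list returned by Algorithm~\ref{alg:cand} contains $c$.
\end{proposition}

\begin{proof}
Put $\sigma_j=\mu_j$ if $\hat y_j=0$, and $\sigma_j=-\mu_j$ otherwise. In the first case $r_j=\sigma_j$. In the second, $f_j(0)$ is at most the second largest frequency. So $r_j\le\sigma_j$ always.

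Let $G$ consist of the first $s$ positions in the sorted order. Let $\chi(\tau)$ be the cost of $\hat y$ outside $G$ after erasing all positions with $\mu_j\le\tau$. We claim that $\chi(\tau)\le D-1$ for some $\tau\in[0,1]$.

Suppose first that $\mu_j>\theta$ for some $j\in G$. Then all margins outside $G$ exceed $\theta$, and $\tau=0$ erases nothing there. Each error outside $G$ has $r_j<-\theta$. By \eqref{eq:M2} there are fewer than $D/2$ such errors, so $\chi(0)\le D-2$.

Suppose now that $\mu_j\le\theta$ on $G$. If $n-s<D$, take $\tau=1$. Otherwise, let $J$ consist of the $D$ positions outside $G$ with the smallest $\sigma_j$. Applying \eqref{eq:M1} to $J\cup G$ gives $\sum_{j\in J}\sigma_j>0$. In particular $\sigma^*=\max_{j\in J}\sigma_j>0$. For $0\le\tau<\sigma^*$, the positions outside $J\cup G$ are correct and not erased. A position $j\in J$ costs $\mathbf 1[\sigma_j\le\tau]+\mathbf 1[\sigma_j<-\tau]$, whose integral over $[0,\sigma^*)$ is at most $\sigma^*-\sigma_j$. Hence
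\[
\frac1{\sigma^*}\int_0^{\sigma^*}\chi(\tau)\,d\tau\le D-\frac1{\sigma^*}\sum_{j\in J}\sigma_j<D .
\]
This proves the claim. Rounding $\tau$ down to a multiple of $1/m$ does not change the erased set.

Consider the correct assignment to the guessed positions. If $\tau$ erases nothing outside $G$, then $\chi(\tau)$ is even and so is at most $D-2$. Otherwise $\tau$ erases the $(s+1)$st position, and guessing that position lowers the cost by one. In both cases $\Dec$ receives a word of cost at most $D-2<d$.
\end{proof}

\section{Counting the Reads That Favor a Competitor}\label{sec:count}

\subsection{A Product Measure for Levenshtein's Number}

For a parameter $z>0$, put
\[
u=2z+(q-2)z^2,\qquad v=1+(q-1)z^2 .
\]
Direct calculation gives $v-u=(1-z)^2$ and
\begin{equation}\label{eq:id}
\frac1v-\frac zu=\frac{1-z}{v}\cdot\frac{1+(q-1)z}{2+(q-2)z}.
\end{equation}
We call $z$ \emph{admissible} if $(1-z)/v\ge\eps/4$. In particular, $z\le1-\eps/4$. For a word $x$ of weight $k$,
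\[
P_x(y)\triangleq\frac{z^{\wt(y)+d_H(y,x)}}{u^kv^{n-k}}
\]
is a product distribution on $\Sigma^n$. The first lemma chooses $z$ so that the pair of distances $(t,t)$ is nearly the most likely one. Its proof, and that of the next lemma, are in the Appendix.

\begin{lemma}\label{lem:mode}
Let $n\ge n_0(\eps)$ and $t\le(1-1/q-\eps)n$. Let $k$ be even with $2\le k\le\min\{n,2t\}$. There is an admissible $z$ with the following property. Let $x$ have weight $k$, let $y\sim P_x$, and let $p(a,b)$ be the probability that $\wt(y)=a$ and $d_H(y,x)=b$. Then
\[
p(a,b)\le\sqrt2\,p(t,t)\quad\text{for all }a,b .
\]
Moreover, $p(t,t)\ge1/(\sqrt2(n+1)^2)$ and $|\E\,\wt(y)-t|\le\eps n/2$.
\end{lemma}

For admissible $z$, put $\lambda=\ln(1/z)$ and $\kappa=\ln(v/u)$. Define a distribution on $\Sigma$ by $\pi(0)=1/v$ and $\pi(b)=z^2/v$ for $b\ne0$. For $\eta\in\{1,3/2\}$, let $P^\eta_0=\pi$, and for $a\ne0$ let
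\[
P^\eta_a(b)=e^{\kappa_\eta}\,\pi(b)\,z^{\eta(\mathbf 1[b=0]-\mathbf 1[b=a])},
\]
where $\kappa_\eta$ is the normalizing constant. Then $\kappa_1=\kappa$ and $P_x(y)=\prod_jP^1_{x_j}(y_j)$. We write $\pi(y)=\prod_j\pi(y_j)$, and $\BC(P,Q)=\sum_b\sqrt{P(b)Q(b)}$. Finally, set
\[
\gamma=\frac{\eps^2}{128},\qquad\beta=\frac{\eps^{5/2}}{256\sqrt q},\qquad C_0=\frac{23}{\eps^2}.
\]
Thus $\beta\le\gamma$ and $\sqrt2/(1-z)^2\le C_0$.

\begin{lemma}\label{lem:sep}
For every admissible $z$,
\[
\gamma\le\kappa\le\lambda,\qquad\kappa_{3/2}\ge\kappa/2+\gamma ,
\]
and $\BC(P^\eta_a,P^\eta_b)\le e^{-\beta}$ for all $a\ne b$ and $\eta\in\{1,3/2\}$.
\end{lemma}

From now until Section~\ref{sec:lower}, we assume $n\ge n_0(\eps)$ and take $z$ from Lemma~\ref{lem:mode} with $k=D$. Since $D\ge d$, at most $N$ words have the pair of distances $(t,t)$. Therefore every $p(a,b)$ is at most
\begin{equation}\label{eq:Pi}
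\Pi\triangleq\frac{\sqrt2\,Nz^{2t}}{u^Dv^{n-D}}=\sqrt2\,Nz^{2t}v^{-n}e^{\kappa D}.
\end{equation}
The next lemma lets us set aside $h$ positions at a price that depends only on $h$.

\begin{lemma}\label{lem:class}
Let $\wt(x^\circ)=D$, and let $H$ be a set of $h$ positions. Define the \emph{class} of $y$ to consist of the words that agree with $y$ on $H$, have the same weight as $y$, and have the same distance from $x^\circ$. Its size is at most
\[
(h+1)^2\,\Pi\Big/\prod_{j\notin H}P^1_{x^\circ_j}(y_j).
\]
\end{lemma}

\begin{proof}
Under $P_{x^\circ}$, the pair (weight, distance from $x^\circ$) is a sum of independent contributions from $H$ and from its complement. The first takes at most $(h+1)^2$ values, so one of them has probability at least $(h+1)^{-2}$. Hence every value of the second has probability at most $(h+1)^2\Pi$. The restrictions of the words in the class to the complement of $H$ all give the same value. Each has probability $\prod_{j\notin H}P^1_{x^\circ_j}(y_j)$.
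\end{proof}

\subsection{Two Competitors}

We measure how much a read $y$ favors a word $x$ over $0$ by
\begin{align}
\Phi^\eta_x(y)&\triangleq\sum_j\ln\frac{P^\eta_{x_j}(y_j)}{\pi(y_j)}\notag\\
&=\kappa_\eta\wt(x)-\eta\lambda\sum_{j:\,x_j\ne0}\big(\mathbf 1[y_j=0]-\mathbf 1[y_j=x_j]\big).\label{eq:Phi}
\end{align}
Two families of competitors are needed, one for each of \eqref{eq:M1} and \eqref{eq:M2}. Each comes with an exponent $\eta$ and a number $h_0$:
\begin{itemize}
\item $X_1$ is the set of words of weight $D+s$, with $\eta=1$ and $h_0=s$;
\item $X_2$ is the set of words of weight $D/2$, with $\eta=3/2$ and $h_0=D$.
\end{itemize}

\begin{lemma}\label{lem:pair}
Let $x,x'$ belong to the same family and let $k=d_H(x,x')$, possibly zero. For every real $\omega$, the number of $y\in B_t(0)$ for which both $\Phi^\eta_x(y)$ and $\Phi^\eta_{x'}(y)$ are at least $\kappa D+\omega$ is at most
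\[
C_0(h_0+1)^2N\cdot(k+1)^2e^{-\beta k}\,e^{-\omega}.
\]
\end{lemma}

\begin{proof}
We first choose a word $x^\circ$ of weight $D$ and a set $H_0$ of $h_0$ positions. For $X_1$, replace $s$ nonzero entries of $x$ by zeros, and let $H_0$ be their positions. For $X_2$, let the support of $x^\circ$ contain that of $x$, and let $H_0$ be the support of $x^\circ$. Obtain $H$ by adding to $H_0$ the positions where $x$ and $x'$ differ. Then $h=|H|$ satisfies $h+1\le(h_0+1)(k+1)$.

Put $Q_j=(P^\eta_{x_j}P^\eta_{x'_j})^{1/2}$. By construction, $Q_j=P^1_{x^\circ_j}$ for $j\notin H$. Put $Q_H(y)=\prod_{j\in H}Q_j(y_j)$ and $\Phi=(\Phi^\eta_x+\Phi^\eta_{x'})/2$. Then
\[
Q_H(y)\prod_{j\notin H}P^1_{x^\circ_j}(y_j)=\pi(y)e^{\Phi(y)}=v^{-n}z^{2\wt(y)}e^{\Phi(y)} .
\]
By Lemma~\ref{lem:class}, the class of $y$ has size at most
\[
(h+1)^2\,\Pi\,v^n\,Q_H(y)\,z^{-2\wt(y)}e^{-\Phi(y)} .
\]

Fix the restriction of $y$ to $H$. Then $\Phi(y)$ is a constant minus $\lambda(d_H(y,x^\circ)-\wt(y))$. So the classes are indexed by the pairs $(\wt(y),\Phi(y))$, and $\Phi(y)$ lies in an arithmetic progression with difference $\lambda$. Summing two geometric series, the classes with $\wt(y)\le t$ and $\Phi(y)\ge\kappa D+\omega$ have total size at most
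\[
(h+1)^2\,\Pi\,v^n\,Q_H(y)\,\frac{z^{-2t}}{1-z^2}\cdot\frac{e^{-\kappa D-\omega}}{1-z}.
\]
By \eqref{eq:Pi}, this is at most $C_0(h+1)^2Ne^{-\omega}Q_H(y)$. Finally, the sum of $Q_H$ over all restrictions to $H$ is a product of Bhattacharyya coefficients. By Lemma~\ref{lem:sep} it is at most $e^{-\beta k}$.
\end{proof}

\subsection{Three Codewords}

The following bound will be used to prune the list.

\begin{lemma}\label{lem:three}
If three words have pairwise distances at least $d$, then their balls of radius $t$ have at most
\[
eC_0\,q\,(12/\beta)^3e^{-\beta d/4}N
\]
words in common.
\end{lemma}

\begin{proof}
We may take the words to be $0,x,x'$. Put $\bar w=(\wt(x)+\wt(x'))/2\ge d$. Let $H$ be the union of the supports of $x$ and $x'$, enlarged by one position if it has fewer than $D$ elements. Then $D\le h\le2\bar w$, where $h=|H|$. For $b\in\Sigma^H$, let $M(b)$ be the largest of its distances to the restrictions of the three words. Since $M(b)$ is an integer and is at least $d/2$, we have $2M(b)\ge D$.

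A word that equals $b$ on $H$ lies in all three balls exactly when its weight outside $H$ is at most $t-M(b)$. Apply Lemma~\ref{lem:class} with $x^\circ$ supported in $H$. It shows that at most $(h+1)^2\Pi v^{n-h}z^{-2a}$ such words have weight $a$ outside $H$. Summing over $a$ and $b$, the intersection has size at most $C_0(h+1)^2NF(z)$, where
\[
F(z)=v^{D-h}\,(2+(q-2)z)^{-D}\sum_bz^{2M(b)-D}.
\]

Let $\zeta$ be any admissible parameter, and evaluate $v$ and $\kappa$ at $\zeta$ in this paragraph. Since $2M(b)$ is at least $\wt(b)$ plus the average of the other two distances, Lemma~\ref{lem:sep} gives
\[
\sum_b\zeta^{2M(b)}\le v^he^{-\kappa\bar w}\,\BC(P_x,P_{x'})\le v^he^{-\kappa\bar w-\beta d}.
\]
Using $D\le d+1$ and $\beta\le\kappa\le\ln(1/\zeta)$, we obtain
\[
F(\zeta)\le e^{\kappa}e^{-\kappa(\bar w-d)-\beta d}\le\zeta^{-1}e^{-\beta h/2}.
\]

Take $\zeta=\max\{z,1/(qh)\}$. It is admissible, because at $1/(qh)$ we have $(1-\zeta)/v\ge1/2$. On passing from $z$ to $\zeta$, the sum in $F$ does not decrease. The quantities $v$ and $2+(q-2)z$ each grow by a factor of at most $1+1/h$. Hence $F(z)\le eF(\zeta)\le eqh\,e^{-\beta h/2}$. The lemma follows from $(h+1)^3\le(12/\beta)^3e^{\beta h/4}$ and $h\ge d$.
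\end{proof}

\section{Obtaining the Margins from Only a Few Reads}\label{sec:sample}

\subsection{A Union Bound over Well-Separated Competitors}

A direct union bound over the competitors would call for about $d\log(nq)$ samples. The next lemma replaces the factor $d$ by the distance $R$ at which competitors begin to separate. The reason is that the words favored by a substantial fraction of the reads lie in a few small balls.

\begin{lemma}\label{lem:union}
Let $X\subseteq\Sigma^n$ with $n\ge2$, and let $R\ge1$ be an integer. Let $(Z_x)_{x\in X}$ be random variables such that, for all $x,x'\in X$ and all integers $\omega$,
\begin{equation}\label{eq:hyp}
\Pr[Z_x\ge\omega,\ Z_{x'}\ge\omega]\le e^{-\omega-\lfloor d_H(x,x')/R\rfloor}.
\end{equation}
Let $\bar Z_x$ be the average of $Z_x$ over $m\ge10R\ln(nq)$ independent copies of the whole family. With probability at least $1-e^{-m}$, we have $\bar Z_x<10$ for all $x\in X$.
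\end{lemma}

\begin{proof}
Fix an integer $\omega$, and put $\omega^+=\max\{\omega,0\}$ and $p_x(\omega)=\Pr[Z_x\ge\omega]$. Taking $x'=x$ in \eqref{eq:hyp} gives $p_x(\omega)\le e^{-\omega^+}$. For integers $j\ge\omega^+$, let
\[
X(j)=\{x\in X:e^{-j-1}<p_x(\omega)\le e^{-j}\}.
\]
Choose a maximal subset of $X(j)$ with pairwise distances at least $\rho=R(2j-\omega+3)$, and let $k$ be its size. Let $U$ be the number of its members with $Z_x\ge\omega$. Then $\E U\ge ke^{-j-1}$, and by \eqref{eq:hyp},
\[
(\E U)^2\le\E U^2\le\E U+k^2e^{-2j-3}\le\E U+(\E U)^2/e .
\]
So $\E U<2$ and $k<2e^{j+1}$. By maximality, the $k$ balls of radius $\rho$ cover $X(j)$. Each has at most $(nq)^\rho$ words. As $m\ge10R\ln(nq)\ge10$, it follows that
\[
|X(j)|^{1/m}\le e^{(3j-\omega+5)/10}.
\]
Write $\|\cdot\|_m$ for the $\ell_m$ norm of a vector indexed by $X$. Then
\[
\|p(\omega)\|_m\le\sum_{j\ge\omega^+}|X(j)|^{1/m}e^{-j}\le2e^{0.5-0.1\omega-0.7\omega^+}.
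\]

Now put $\phi_x=\E e^{Z_x/2}\le\sum_{\omega\in\mathbb Z}e^{(\omega+1)/2}p_x(\omega)$. By Minkowski's inequality,
\[
\|\phi\|_m\le2e\sum_{\omega\in\mathbb Z}e^{0.4\omega-0.7\omega^+}<12e<e^4 .
\]
Markov's inequality gives $\Pr[\bar Z_x\ge10]\le e^{-5m}\phi_x^m$. The sum of these bounds over $x$ is at most $e^{-5m}e^{4m}$.
\end{proof}

\subsection{Back to Levenshtein's Problem}

We now fix the parameters. Let $s=s(\eps)$ be a positive integer such that
\begin{equation}\label{eq:s}
10+\ln\big(C_0(h+1)^2\big)\le\gamma h/4\quad\text{for all }h\ge s .
\end{equation}
Let $R=\lceil20\beta^{-1}\ln(1/\beta)\rceil$ and $m=\lceil10R\ln(nq)\rceil$. For fixed $\eps$,
\[
m=\cO(\sqrt q\,\log q\,\log(nq)).
\]
Since $\beta\le1/256$, we have $R+1\le\beta^{-2}$, and so $2\ln(R+1)\le\beta R/2$. As $\ln(k+1)/k$ decreases in $k$,
\begin{equation}\label{eq:R}
(k+1)^2e^{-\beta k}\le e^{-\beta k/2}\le e^{-k/R}\quad\text{for }k\ge R .
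\end{equation}

\begin{proposition}\label{prop:margin}
Let $Y\subseteq B_t(0)$ with $|Y|\ge N$, and put $\theta=(\kappa-\gamma/3)/\lambda>0$. Compute the frequencies from $m$ independent uniform samples of $Y$. With probability at least $1-n^{-9}$, condition \eqref{eq:M1} holds, and so does \eqref{eq:M2} if $d\ge s$. If the frequencies are computed from all of $Y$, the same conclusions hold with certainty.
\end{proposition}

\begin{proof}
Take either family of competitors. For $y$ uniform in $Y$, define
\[
Z_x=\Phi^\eta_x(y)-\kappa D-\ln\big(C_0(h_0+1)^2\big).
\]
Lemma~\ref{lem:pair} and $|Y|\ge N$ give
\[
\Pr[Z_x\ge\omega,\ Z_{x'}\ge\omega]\le(k+1)^2e^{-\beta k}e^{-\omega},
\]
where $k=d_H(x,x')$. For $k\ge R$, this and \eqref{eq:R} give \eqref{eq:hyp}. For $k<R$, condition \eqref{eq:hyp} follows from the case $x'=x$, namely $\Pr[Z_x\ge\omega]\le e^{-\omega}$. By Lemma~\ref{lem:union}, all averages $\bar Z_x$ in both families are below $10$, except with probability $2e^{-m}\le n^{-9}$. If we average over all of $Y$, then $\bar Z_x=\E Z_x\le\int_0^\infty e^{-\omega}d\omega<10$.

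Given $J$, let $x$ have support $J$, with $x_j$ a most frequent nonzero symbol in position $j$. Put $r(J)=\sum_{j\in J}r_j$. By \eqref{eq:Phi}, the average of $\Phi^\eta_x$ is $\kappa_\eta|J|-\eta\lambda r(J)$. When $h_0\ge s$, the inequality $\bar Z_x<10$ and \eqref{eq:s} therefore yield
\[
\kappa_\eta|J|-\eta\lambda\,r(J)<\kappa D+\gamma h_0/4 .
\]
For $|J|=D+s$, this reads $\lambda r(J)>(\kappa-\gamma/4)s$, which implies \eqref{eq:M1}. For $|J|=D/2$ and $D\ge s$, we use $\kappa_{3/2}\ge\kappa/2+\gamma$ and get
\[
\tfrac32\lambda\,r(J)>-\tfrac34\kappa D+\tfrac14\gamma D=-\tfrac34\lambda\theta D .
\]
This is \eqref{eq:M2}.
\end{proof}

The full decoder is Algorithm~\ref{alg:rec}. It does not need to compute $N$, $z$ or $\theta$.

\begin{algorithm}
\caption{Reconstruction by sampling}\label{alg:rec}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Access to $Y$, and a list size $\ell\in\{1,2\}$}
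\Output{At most $\ell$ codewords}
Draw $m$ independent uniform reads from $Y$\;
If $d\ge s$, obtain $\cL$ from Algorithm~\ref{alg:cand}. Otherwise obtain $\cL$ by running $\Dec$ on every word in $B_{2s}(\hat y)$\;
While $|\cL|>\ell$, draw a new uniform read $y$ and delete from $\cL$ every $x$ with $d_H(x,y)>t$\;
Return $\cL$\;
\end{algorithm}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
We take $K$ large enough that $n\ge\max\{n_0(\eps),2s+1\}$. In Theorem~\ref{thm:main} we also take $K\ge s$.

\emph{The list.} If $d\ge s$, Propositions~\ref{prop:dec} and~\ref{prop:margin} show that $c\in\cL$ with probability at least $1-n^{-9}$. Suppose $d<s$, so that $D\le s$. Every position in which $\hat y$ is wrong has $r_j\le0$. By \eqref{eq:M1} there are fewer than $D+s\le2s$ of them, so again $c\in\cL$. Step~3 never deletes $c$.

Steps 1 and 2 take time $(nq)^{\cO(1)}T$, with an exponent that depends only on $\eps$. This proves Theorem~\ref{thm:general}(i). For fixed $q$ and $d\ge s$, we have $m=\cO(\log n)$, and there are $\cO(\log n)$ calls. The positions are sorted, and duplicates are removed, by radix sorting. So these steps then take time $\cO(T\log n)$.

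\emph{Pruning.} Let $L$ be the initial size of $\cL$. Each test of a candidate against a read takes time $\cO(n)$. A codeword $x\ne c$ passes a test with probability
\[
\psi_x=|Y\cap B_t(x)|/|Y|\le N/|Y| ,
\]
so in expectation it is tested at most $1/(1-\psi_x)$ times. If $|Y|\ge(1+\delta)N$, this is at most $1+1/\delta$. While $|\cL|>1$, at least half of the candidates differ from $c$. Hence Step~3 makes at most $2L(1+1/\delta)$ tests in expectation. This gives the first bound in Theorem~\ref{thm:general}(ii).

Now let $d\ge K$ with $q$ fixed, or let $d\ge K\sqrt q\ln q$. The bound in Lemma~\ref{lem:three} is $\cO(q^{5/2})e^{-\beta d/4}N$, which is at most $N/3$ if $K$ is large enough. Since $|Y|\ge N$, at most one codeword $x\ne c$ has $\psi_x>2/3$. So all but two of the candidates are tested at most three times each, in expectation. While $|\cL|>2$, such candidates make up at least a third of $\cL$. Therefore at most $9L$ tests are expected before $|\cL|\le2$. After that, at most $1+1/\delta$ reads are expected before $|\cL|\le1$. This proves Theorem~\ref{thm:main}(i),(ii) and the second bound in Theorem~\ref{thm:general}(ii).

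\emph{The deterministic version.} Keep only $N+1$ reads and run Algorithm~\ref{alg:cand} on all of them. This takes time $\cO(nN+dT)$ and gives $\cO(d)$ candidates, among them $c$. Test the candidates against the reads in any order, deleting those that fail. By Lemma~\ref{lem:three}, at most two remain after $1+\cO(e^{-\beta d/4}N)$ reads. After all $N+1$ reads only $c$ remains. The number of tests is $\cO(d+de^{-\beta d/4}N+N)=\cO(d+N)$.
\end{proof}

\begin{remark}
The sampling part of Proposition~\ref{prop:margin} uses only that the reads are independent, lie in $B_t(c)$, and take no value with probability above $1/N$. They need not be identically distributed: in Lemma~\ref{lem:union}, H\"older's inequality bounds $\sum_x\prod_{i=1}^m\phi^{(i)}_x$ by $\prod_i\|\phi^{(i)}\|_m$. So, for fixed $q$ and $d\ge s$, the list can be built from one output of each of $\cO(\log n)$ independent unknown channels, each making at most $t$ errors and having min-entropy at least $\log N$.
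\end{remark}

\section{Logarithmically Many Reads Are Necessary}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k$ be the largest even integer not exceeding $d-\sqrt n$, and let $x$ have weight $k$. Take $z$ from Lemma~\ref{lem:mode} for this $k$, and let
\[
E=\{y:\wt(y)=d_H(y,x)=t\}.
\]
Every element of $E$ has probability $z^{2t}/W$ under $P_x$, where $W=u^kv^{n-k}$. By Lemma~\ref{lem:mode},
\begin{equation}\label{eq:E}
|E|\,z^{2t}/W\ge1/\big(\sqrt2(n+1)^2\big).
\end{equation}
If $\wt(x')\ge d$, then
\[
|B_t(0)\cap B_t(x')|\le\sum_yz^{\wt(y)+d_H(y,x')-2t}\le z^{-2t}We^{-\kappa\sqrt n}.
\]
Since $\kappa\ge\gamma$, we get $|E|\ge e^{\Omega(\sqrt n)}N\ge2N$.

Put $\xi=1/(10\ln(4/\eps))$, and let $m$ now be the least even integer that is at least $\xi\ln n$. Because $Y$ is in random order, we may simply give the algorithm $c+e_1,\dots,c+e_m$, where $(e_1,\dots,e_m)$ is a uniform tuple of distinct elements of $E$. Let $c$ be uniform in $\Sigma^n$. We claim that any word $w\in\{0,1,?\}^n$ computed from these reads and independent randomness satisfies
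\begin{equation}\label{eq:claim}
\Pr[w\text{ has cost less than }d]\le\exp(-n^{3/4}).
\end{equation}

Each tuple has probability at most $(2/|E|)^m$. By \eqref{eq:E}, this is at most $(2\sqrt2(n+1)^2)^m=e^{\cO(\log^2n)}$ times its probability when the $e_i$ are drawn independently from $P_x$. It is therefore enough to prove a bound of $\exp(-\Omega(n^{0.8}))$ in the independent model.

In that model, the noise bits are uniform on the support of $x$. Elsewhere they equal $1$ with some probability $p<1/2$. Lemma~\ref{lem:mode} gives $k/2+pn\ge t-\eps n/2$, so $p\ge\eps/2$. There are at least $n-2t\ge2\eps n$ positions outside the support. Independently, each of them has a tied vote with probability at least
\[
(p(1-p))^{m/2}\ge(\eps/4)^{m/2}\ge(\eps/4)\,n^{-1/20}.
\]
By the Chernoff bound there are at least $n^{0.9}$ ties, except with probability $\exp(-n^{0.9})$.

Given the reads, the bits of $c$ on the support of $x$ and at the ties are independent and uniform. There are at least $k+n^{0.9}\ge d+n^{0.9}/2$ such bits. Whatever $w$ is, the cost at each of them lies in $[0,2]$ and has mean $1$. By Hoeffding's inequality, their total is below $d$ with probability at most $\exp(-n^{0.8}/8)$. This proves \eqref{eq:claim}.

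In setting (i), making $c$ uniform in the code multiplies probabilities by at most $2^{n^{2/3}}$, and we apply \eqref{eq:claim} to the output. In setting (ii), consider the queries and the output that the algorithm would produce if every call failed. It can succeed only if one of these at most $2^{n^{2/3}}+1$ words has cost less than $d$. A union bound finishes the proof.
\end{proof}

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:mode}]
Let $S(a,b)$ be the number of $y$ with $\wt(y)=a$ and $d_H(y,x)=b$. It depends on $x$ only through $k$, and $p(a,b)$ is proportional to $S(a,b)z^{a+b}$.

Let $g$ be the number of positions in the support of $x$ where $y_j\notin\{0,x_j\}$. Let $i$ be the weight of $y$ outside the support. Then $a+b=k+g+2i$. Define
\begin{align*}
A_g&=\binom kg(q-2)^g\binom{k-g}{\lfloor(k-g)/2\rfloor},\\
V_i&=\binom{n-k}{i}(q-1)^i,\qquad\Lambda(l)=\sum_{g+2i=l}A_gV_i ,
\end{align*}
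with $0^0=1$. Given $g$ and $a-b$, there are at most $A_g$ choices for $y$ on the support, with equality if $a=b$ and $g$ is even. Hence
\[
S(a,b)\le\Lambda(a+b-k),\qquad S(a,a)=\Lambda(2a-k).
\]

The sequence $(V_i)$ is log-concave. So is $(A_{2j})$: it has a single nonzero term if $q=2$, and otherwise the ratio
\[
\frac{A_{2j+2}}{A_{2j}}=\frac{(q-2)^2(k/2-j)^2}{(2j+1)(2j+2)}
\]
decreases. Convolution preserves log-concavity of sequences without internal zeros \cite{H74}, so $S(a,a)$ is log-concave in $a$. It is positive for $k/2\le a\le n$ if $q\ge3$, and for $k/2\le a\le n-k/2$ if $q=2$. This range contains $t$ and $t+1$; for $q=2$ we use $t+k/2\le2t<n$. Choose $z>0$ with
\[
z^2=S(t,t)/S(t+1,t+1).
\]
Then, among even $l$, the quantity $\Lambda(l)z^l$ is largest at $l=2t-k$.

For odd $g<k$, expanding the factorials gives $A_g^2=\frac{g+1}{g}A_{g-1}A_{g+1}$. Hence
\[
A_gz^g\le\tfrac1{\sqrt2}\big(A_{g-1}z^{g-1}+A_{g+1}z^{g+1}\big).
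\]
Multiply by $V_iz^{2i}$ and sum over $g+2i=l$. For odd $l$ this gives
\[
\Lambda(l)z^l\le\tfrac1{\sqrt2}\big(\Lambda(l-1)z^{l-1}+\Lambda(l+1)z^{l+1}\big).
\]
Thus $p(a,b)\le\sqrt2\,p(t,t)$ for all $a,b$. There are at most $(n+1)^2$ pairs $(a,b)$, so $p(t,t)\ge1/(\sqrt2(n+1)^2)$.

The weight of $y$ is a sum of independent indicators. If its mean differed from $t$ by more than $\eps n/2$, Hoeffding's inequality would give $p(t,t)\le e^{-\eps^2n/2}$. This is impossible for $n\ge n_0(\eps)$.

It remains to show that $z$ is admissible. By the bound on the mean, the average of $\Pr[y_j=0]$ over $j$ is at least $1/q+\eps/2$. These probabilities equal $z/u$ on the support of $x$ and $1/v$ elsewhere. Both are at most $1/q$ if $z\ge1$, so $z<1$. Then $z/u<1/v$ by \eqref{eq:id}, so $1/v\ge1/q+\eps/2$. Also $z^2/v\le1/q$. Hence $(1-z^2)/v\ge\eps/2$, and $(1-z)/v\ge\eps/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
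By \eqref{eq:id} we have $v/u\le1/z$, that is, $\kappa\le\lambda$. Also
\[
\kappa=-\ln\Big(1-\frac{(1-z)^2}{v}\Big)\ge\frac{(1-z)^2}{v^2}\ge\frac{\eps^2}{16}\ge\gamma .
\]

Let $a\ne0$. The distribution $P^\eta_a$ gives the symbol $0$, the symbol $a$, and each other symbol weights proportional to $z^\eta$, $z^{2-\eta}$ and $z^2$. Since $\eta\ge1$,
\[
P^\eta_a(0)\le\frac1{2+(q-2)z}=\frac zu\le P^\eta_a(a).
\]
By \eqref{eq:id}, $\pi(0)-P^\eta_a(0)\ge(1-z)/(2v)\ge\eps/8$. Two distributions at total variation distance $\Delta$ have $\BC\le\sqrt{1-\Delta^2}$. Therefore
\[
\BC(\pi,P^\eta_a)\le e^{-\gamma}\le e^{-\beta}.
\]
This also gives the bound on $\kappa_{3/2}$, because
\[
e^{-\kappa_{3/2}}=\frac{z^{3/2}+z^{1/2}+(q-2)z^2}{v}=e^{-\kappa/2}\,\BC(\pi,P^1_a).
\]

Finally, let $a$ and $b$ be distinct and nonzero. The two distributions differ by swapping the masses at $a$ and $b$, and $P^\eta_a(b)=z^\eta P^\eta_a(a)$. So
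\[
1-\BC(P^\eta_a,P^\eta_b)=P^\eta_a(a)\,(1-z^{\eta/2})^2 .
\]
Here $1-z^{\eta/2}\ge(1-z)/2\ge\eps/8$. Admissibility gives $v\le4/\eps$, so $(q-2)z\le\sqrt{qv}\le2\sqrt{q/\eps}$ and $P^\eta_a(a)\ge\frac14\sqrt{\eps/q}$. The right-hand side is thus at least $\beta$.
\end{proof}

\end{document}
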